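# Anonymity Without Symmetry: Logarithmically Many Lost Edges Can Hide an Asymmetric Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In seedless de-anonymization, an attacker matches the nodes of two independent edge samples of a network. Miao, Wang, Fu and Lin measure the attacker's power by the optimal expected number of correct matches. Under full sampling this de-anonymizability is the number of automorphism orbits, and under partial sampling it is at most the number of orbits of either sample. We determine how little sampling noise can break this link with symmetry, when the underlying network is fixed and known to the attacker.

For infinitely many $n$, we construct an asymmetric $n$-node network whose mean de-anonymizability falls from $n$ to at most $1+\varepsilon$ when each sample loses an expected $O(\varepsilon^{-1}\log n)$ of its roughly $n^2/2$ edges. Random guessing achieves 1. Both samples remain asymmetric with high probability, so the orbit bound remains $n$. The number of lost edges is optimal up to a constant depending on $\varepsilon$.

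We also construct networks in which all but $n^{1/2+o(1)}$ nodes are fixed by every automorphism, and which attain a universal lower bound within a factor $n^{o(1)}$ at all sampling rates. For networks with $n^{1-o(1)}$ orbits, this identifies $(1+o(1))\ln n$ as the smallest expected total loss that can reduce de-anonymizability to $n^{o(1)}$.

## 1 INTRODUCTION

A network published without names can still expose its users, because an attacker may align it with a correlated network whose names are known [2]. In the standard model, both networks are obtained by sampling the edges of one underlying network $G$ [3].

Miao, Wang, Fu and Lin [1] study this problem for arbitrary topologies. They define **de-anonymizability** as the largest expected number of nodes that an attacker can match correctly, and they relate it to symmetry. If no edge is lost, it equals the number of orbits of $G$. If edges are lost, the orbit counts of the two samples bound it from above. In particular, a fully sampled asymmetric network gives no protection.

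Real observations are rarely complete, which raises two questions. *How many edges must be lost before the orbit count stops describing de-anonymizability? How wrong can the orbit bound be at that point?*

If the lost edges could be chosen, one could simply remove those that break a symmetry. Random losses almost never hit such edges, and they typically make a graph less symmetric. They can, however, act as decoys. Suppose $G$ is a symmetric graph with a few edges removed. Then an edge lost in sampling looks like one of the edges that were removed on purpose. With one removed edge, $k$ losses supply only $k$ decoys. We arrange the removed edges so that the number of explanations grows exponentially with the losses, and so that these explanations disagree on almost every node.

Write $D$ for de-anonymizability averaged over the samples, with $G$ known to the attacker. Let $m$ be the number of edges of $G$, and let $s_1,s_2$ be the sampling rates. This paper makes three contributions.

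(1) For infinitely many $n$, we construct an asymmetric network with $D\le 1+O(t^{-1}\log n+n^{-1/3})$ when each sample loses $t\ge C\ln n$ edges in expectation. For $t\le n^{1/3}$, both samples are asymmetric with high probability. Since $D$ always lies between 1 and $n$, the orbit bound can be wrong by asymptotically the largest possible factor.

(2) Every network satisfies the elementary bound $D\ge 1+(s_1s_2)^m(|Orb(G)|-1)$. It shows that logarithmically many losses are necessary in (1). For infinitely many $n$, we construct a network with $n-o(n)$ orbits that attains this bound within a factor $n^{o(1)}$, simultaneously for all $s_1,s_2$.

(3) In the second network, losing **one** uniformly random edge from one copy reduces de-anonymizability from $n-o(n)$ to at most $n/(\ln n)^{1/2-o(1)}$.

These networks are engineered. They mark the limits of any theorem about arbitrary topologies, and we do not claim that social networks behave like them.

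Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives general bounds and states the main results. Section 5 presents the two constructions, and Section 6 concludes. Two longer proofs appear in the technical report after the references.

## 2 RELATED WORK

### 2.1 De-anonymization Algorithms and Defenses

Narayanan and Shmatikov [2] demonstrated structural attacks, and Pedarsani and Grossglauser [3] introduced the sampling model used here. Proposed defenses include random perturbation [4], random sparsification [5], and editing a network until it has many automorphisms [6]. Our upper bounds hold against all algorithms, regardless of running time.

### 2.2 De-anonymizability

Sharp impossibility results mostly concern random underlying networks. For Erdős–Rényi graphs, Cullina and Kiyavash [7] treat exact recovery, while Ganassali, Massoulié and Lelarge [8] and Ding and Du [9] treat partial recovery. Vassaux [10] considers sparse inhomogeneous models. In these results, recovery fails because the two samples have too few common edges. In our first example they share all but a logarithmic number of their $\Theta(n^2)$ edges.

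Proposition 4.4 below uses the standard second-moment method for planted structures. See [11] for its use with correlated graphs.

### 2.3 Symmetry and De-anonymization

The closest work is [1], whose metric and orbit bound we examine. Erdős and Rényi [12] measured asymmetry by the number of chosen edits needed to create an automorphism. O'Donnell, Wright, Wu and Zhou [13] showed that random graphs are robustly asymmetric.

Ambiguity after deletion is studied in graph reconstruction under the name *pseudo-similarity*. The idea of producing it by removing part of a symmetric graph comes from that literature; see Godsil and Kocay [14] and Lauri [15]. Ivanov recently constructed nonisomorphic graphs sharing an arbitrarily large fraction of their vertex-deleted subgraphs [16], and graphs with long pseudo-similarity chains [17]. As in [16], our second construction attaches a small controlling graph to a much larger part that absorbs nearly all deletions. Encoding an algebraic invariant in a graph gadget goes back at least to Cai, Fürer and Immerman [18].

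These works ask whether different deletions give isomorphic graphs. We need a typical deletion to spread the posterior identity of almost every node. To our knowledge, this had not been achieved with logarithmically many random losses.

## 3 PRELIMINARY DEFINITIONS

### 3.1 De-anonymization Problem

Fix a graph $G=(V,E)$ with $n$ nodes and $m$ edges. For $j=1,2$, the sample $G_j=G-T_j$ keeps each edge independently with probability $s_j$. Thus $T_j$ is its set of *lost edges*.

Let $\pi_1,\pi_2$ be independent uniform permutations of $V$. The attacker knows $G,s_1,s_2$, sees $\pi_1G_1$ and $\pi_2G_2$, and outputs a permutation $\sigma$. Node $v$ is *correctly matched* if $\sigma(\pi_1v)=\pi_2v$. This is the model of [1] with the prior concentrated on $G$. Our upper bounds therefore also apply to attackers who do not know $G$.

### 3.2 De-anonymizability

**Definition 3.1.** $D(G;s_1,s_2)$ is the maximum, over all attacks, of the expected number of correctly matched nodes.

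In the notation of [1], $D$ is the mean of $h(M)$, the maximum diagonal sum of the matching probability matrix. Since $h(M)\ge1$ always, $D\to1$ implies that $h(M)\to1$ in probability.

We write $p_0=(s_1s_2)^m$ for the probability that neither sample loses an edge.

### 3.3 Symmetry

Let $Orb(G)$ be the set of orbits of $\mathrm{Aut}(G)$ on $V$. A graph is *asymmetric* if its only automorphism is the identity. The *orbit bound* [1, Corollary 4.10] is
$$h(M)\le\min\{|Orb(G_1)|,|Orb(G_2)|\}.$$

**Definition 3.2 (Marked host).** A marked host for $G$ consists of a graph $H$ on $V$, a subgroup $\Gamma\le\mathrm{Aut}(H)$, and a set $F\subseteq E(H)$ with $G=H-F$. The edges of $F$ are called *marks*. We put $f=|F|$ and $m_H=|E(H)|$.

We write $\mathrm{fix}(\gamma)$ for the number of nodes fixed by $\gamma$, and $(x)_j=x(x-1)\cdots(x-j+1)$.

## 4 DE-ANONYMIZABILITY NEAR FULL SAMPLING

### 4.1 A Lower Bound for General Graphs

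**Proposition 4.1.** *Every graph satisfies $D(G;s_1,s_2)\ge 1+p_0(|Orb(G)|-1)$.*

*Proof.* If both samples have $m$ edges, output a uniformly random isomorphism between them. It differs from the true mapping by a uniform automorphism. By Burnside's lemma, it matches $|Orb(G)|$ nodes in expectation. Otherwise output a uniform permutation, which matches one node in expectation. □

### 4.2 Upper Bounds

**Proposition 4.2.** *A node whose $\mathrm{Aut}(G)$-orbit is $O$ is correctly matched with probability at most $1/|O|$.*

*Proof.* Given the observations and $\pi_1$, the permutation $\pi_2$ is uniform among those $\pi$ for which $\pi G$ contains the second observed graph. This set is a union of cosets $\pi\mathrm{Aut}(G)$. Within each coset, the image of the node is uniform on $|O|$ values. □

**Proposition 4.3.** *Let $(H,\Gamma,F)$ be a marked host. Take independent uniform $\gamma_1,\gamma_2\in\Gamma$, and put $Y_j=\gamma_j(F\cup T_j)$. Every attack can be simulated, with the same success probability at each node, by one that sees $(Y_1,Y_2)$ and succeeds at $v$ when $\sigma(\gamma_1v)=\gamma_2v$.*

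*Proof.* The set $Y_j$ determines $\gamma_jG_j=H-Y_j$. Relabel these two graphs by independent uniform permutations, run the original attack, and undo the relabelings. □

For $2f\le K\le m_H$ and uniform $\gamma\in\Gamma$, define
$$\Phi(K)=\mathbb E_\gamma\big[\mathrm{fix}(\gamma)\,R_{|F\cap\gamma F|}\big],\qquad R_j=\frac{(K)_{2f-j}}{(m_H)_{2f-j}}\left(\frac{(m_H)_f}{(K)_f}\right)^2. \tag{1}$$

**Proposition 4.4.** *Conditioned on $f+|T_j|=K_j\ge 2f$ for $j=1,2$, every attack matches at most $\sqrt{\Phi(K_1)\Phi(K_2)}$ nodes in expectation.*

*Proof.* Let $\mathbb Q_K$ be the uniform law on $K$-subsets of $E(H)$. Given $\gamma_j=\gamma$ and $K_j=K$, the density of $Y_j$ with respect to $\mathbb Q_K$ is
$$L_\gamma(Y)=\mathbb 1\{\gamma F\subseteq Y\}\,\frac{(m_H)_f}{(K)_f}.$$
Define the matrix $Z(Y)$ by $Z_{uv}(Y)=\mathbb E_\gamma[L_\gamma(Y)\mathbb 1\{\gamma v=u\}]$. With $\|\cdot\|$ the Frobenius norm, the expected score of an attack is
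$$\mathbb E_{\mathbb Q_{K_1}\times\mathbb Q_{K_2}}\sum_{u,v}Z_{uv}(Y_1)Z_{\sigma(u)v}(Y_2)\le\sqrt{\mathbb E_{\mathbb Q_{K_1}}\|Z\|^2\;\mathbb E_{\mathbb Q_{K_2}}\|Z\|^2}.$$
The inequality is Cauchy–Schwarz, using that $\sigma$ is a permutation.

Now $\mathbb E_{\mathbb Q_K}[L_\gamma L_{\gamma'}]=R_{|\gamma F\cap\gamma'F|}$, and $\gamma,\gamma'$ agree on $\mathrm{fix}(\gamma^{-1}\gamma')$ nodes. Expanding the square therefore gives $\mathbb E_{\mathbb Q_K}\|Z\|^2=\Phi(K)$. □

### 4.3 Main Results

**Theorem 4.5.** *There is an absolute constant $C$ such that, for infinitely many $n$, some connected asymmetric $n$-node graph $G$ with $m=(1-o(1))\binom n2$ edges has the following properties. Let $s_1=s_2=s$, and suppose $t=(1-s)m\ge C\ln n$.*

*(a) $D(G;s,s)\le 1+C\,t^{-1}\ln n+Cn^{-1/3}$.*

*(b) If also $t\le n^{1/3}$, then $G_1$ and $G_2$ are both asymmetric with probability $1-o(1)$.*

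**Theorem 4.6.** *For infinitely many $n$, there is a connected $n$-node graph $G$ with $n^{1+o(1)}$ edges in which all but $n^{1/2+o(1)}$ nodes are fixed by every automorphism, and for which the following hold. The bounds in (a) and (b) are uniform in $s_1,s_2\in[0,1]$.*

*(a) $D(G;s_1,s_2)\le n^{o(1)}\max\{1,np_0\}$.*

*(b) $D(G;s_1,s_2)\le np_0+n/(\ln n)^{1/2-o(1)}$.*

*(c) If instead $G_2=G$ and $G_1$ is $G$ minus one uniformly random edge, every attack matches at most $n/(\ln n)^{1/2-o(1)}$ nodes in expectation.*

**Corollary 4.7.** *(a) Fix $\varepsilon>0$. An asymmetric graph with $D(G;s,s)\le1+\varepsilon$ requires $1-s\ge(1-o(1))\ln n/n^2$. For infinitely many $n$, some asymmetric graph achieves this value of $D$ with $1-s=O_\varepsilon(\ln n/n^2)$.*

*(b) Fix $0\le\beta<1$, and let $\tau=(2-s_1-s_2)m$ be the expected total number of lost edges. A graph with $n^{1-o(1)}$ orbits and $D\le n^{\beta+o(1)}$ requires $\tau\ge(1-\beta-o(1))\ln n$. For infinitely many $n$, some such graph achieves this value of $D$ with $\tau=(1-\beta)\ln n$.*

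*Proof.* For (a), Proposition 4.1 gives $D\ge ns^{n^2}$, and Theorem 4.5 gives the example.

For (b), the isolated nodes form at most one orbit, so $m\ge(|Orb(G)|-1)/2$. If $\tau\le\ln n$, then $s_1,s_2\to1$, and hence $p_0=e^{-(1+o(1))\tau}$. Apply Proposition 4.1 and Theorem 4.6(a). □

## 5 TWO CONSTRUCTIONS

### 5.1 An Asymmetric Network That Becomes Anonymous

The host will be the graph of skew lines in a binary projective space. Its marks will satisfy a few linear relations. These relations destroy every symmetry, but each of them involves most of the marks, so no small set of marks reveals them.

**The relations.** Let $\Lambda\le GL_4(2)$ be the stabilizer of the unordered pair of subspaces $\{\langle e_1,e_2\rangle,\langle e_3,e_4\rangle\}$. It has order 72. It acts freely, by left multiplication, on the surjective linear maps $\mathbb F_2^\nu\to\mathbb F_2^4$.

**Proposition 5.1.** *For all large $\nu$, there are surjective maps $A_1,\dots,A_f:\mathbb F_2^\nu\to\mathbb F_2^4$ in distinct $\Lambda$-orbits, with $f\ge16^\nu/216$, such that no $\theta\ne1$ in $GL_\nu(2)$ preserves $\{\Lambda A_1,\dots,\Lambda A_f\}$ under right multiplication.*

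*Proof.* There are $(1-o(1))16^\nu/72$ orbits. Keep each independently with probability $1/2$. The size condition then holds with high probability.

Fix $\theta\ne1$, and let $a$ be the first row of a uniform surjective map $A$. If $A\theta\in\Lambda A$, then $a\theta$ lies in the row space of $A$. We have $a\theta=a$ with probability at most $1/2$. Given any $a$ with $a\theta\neq a$, the row space contains $a\theta$ with probability $O(2^{-\nu})$.

Thus $\theta$ moves $\Omega(16^\nu)$ orbits, and it preserves the random set with probability $2^{-\Omega(16^\nu)}$. A union bound over at most $2^{\nu^2}$ choices of $\theta$ finishes the proof. □

For $S\subseteq[f]$, put
$$Z_S=\{z\in\mathbb F_2^\nu: A_iz=0\text{ for all }i\notin S\},\qquad d_S=\dim Z_S.$$
The $72(f-|S|)$ maps $\lambda A_i$ with $i\notin S$ and $\lambda\in\Lambda$ are distinct, and they all vanish on $Z_S$. Only $16^{\nu-d_S}$ linear maps do so. Hence
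$$f-|S|\le 3f\cdot16^{-d_S}. \tag{2}$$
In particular, $d_S=0$ whenever $|S|\le f/2$. Taking $S=\emptyset$ shows that $z\mapsto(A_1z,\dots,A_fz)$ is injective.

Define
$$W=(\mathbb F_2^4)^f\big/\{(A_1z,\dots,A_fz):z\in\mathbb F_2^\nu\},\qquad r=\dim W=4f-\nu.$$
For large $\nu$ we have $3f\le r\le4f$ and $\nu^2\le f$.

Let $u_i:\mathbb F_2^4\to W$ be the map induced by the $i$th summand, and let $W_S$ be the sum of the images of $u_i$ over $i\in S$. Then
$$\dim W_S=4|S|-d_S. \tag{3}$$
This sum is direct, and each $u_i$ in it is injective, whenever $|S|\le f/2$.

**The network.** The nodes of $H$ are the two-dimensional subspaces of $W$, which we call *lines*. Two lines are adjacent when their intersection is zero. Take $\Gamma=GL(W)$. Then
$$n=\frac{(2^r-1)(2^r-2)}6,\qquad m_H=\frac1{72}\prod_{i=0}^3(2^r-2^i)=(1-o(1))\binom n2,\qquad f=\Theta(\log n).$$

An injective linear map $u:\mathbb F_2^4\to W$ represents the edge $\{u\langle e_1,e_2\rangle,u\langle e_3,e_4\rangle\}$. The maps representing this edge are exactly $u\lambda$ with $\lambda\in\Lambda$. Let $F$ consist of the edges represented by $u_1,\dots,u_f$. By (3), it is a matching with $f$ edges. Set $G=H-F$. This graph is connected, since its minimum degree is $(1-o(1))n$.

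**Proposition 5.2.** *If $Y\subseteq E(H)$ is a matching, then $\mathrm{Aut}(H-Y)=\{\gamma\in\Gamma:\gamma Y=Y\}$.*

*Proof.* The complement of $H$ is the Grassmann graph $J$, in which lines are adjacent when they share a nonzero vector. Chow's theorem [19], [20, Theorem 9.3.1] states that $\mathrm{Aut}(J)=GL_r(2)$ for $r\ge5$.

Adjacent nodes of $J$ have at least $2^{r-1}-3$ common neighbors, while nonadjacent nodes have exactly 9. Adding a matching raises each count by at most 2. So the edges of $J$ are exactly the pairs with more than 11 common neighbors in $J\cup Y$. Every automorphism of $J\cup Y$ therefore preserves both $J$ and $Y$. □

**Definition 5.3 (Pattern).** A *pattern* $\omega=(S,\varphi,\lambda)$ consists of a set $S\subseteq[f]$, an injection $\varphi:S\to[f]$, and elements $\lambda_i\in\Lambda$ for $i\in S$. An element $\gamma\in\Gamma$ *realizes* $\omega$ if $\gamma u_i=u_{\varphi(i)}\lambda_i$ for all $i\in S$.

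**Proposition 5.4.** *If some $\gamma$ realizes $(S,\varphi,\lambda)$, there is an injective linear map $\theta:Z_S\to\mathbb F_2^\nu$ such that*
$$A_{\varphi(i)}\theta z=\lambda_iA_iz\qquad(i\in S,\ z\in Z_S). \tag{4}$$
*Consequently, $G$ is asymmetric.*

*Proof.* For $z\in Z_S$ we have $\sum_{i\in S}u_iA_iz=0$. Applying $\gamma$ gives $\sum_{i\in S}u_{\varphi(i)}\lambda_iA_iz=0$. By the definition of $W$, this relation comes from a unique vector $\theta z$, which depends linearly on $z$ and satisfies (4). If $\theta z=0$, then every $A_iz$ vanishes, so $z=0$.

By Proposition 5.2, an automorphism $\gamma$ of $G$ realizes a pattern with $S=[f]$. The resulting $\theta\in GL_\nu(2)$ preserves the chosen set of orbits, so $\theta=1$. Equation (4) then forces $\varphi(i)=i$ and $\lambda_i=1$ for all $i$. The images of the $u_i$ span $W$, so $\gamma=1$. □

The next two propositions are proved in the technical report.

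**Proposition 5.5.** *There is an absolute constant $C_0$ such that, for $C_0f\le K\le m_H$,*
$$\Phi(K)\le1+C_0f/K+C_0n^{-1/3}.$$

**Proposition 5.6.** *If $5r\le k\le2n^{1/3}$ and $T$ is a uniform $k$-subset of $E(G)$, then $G-T$ is asymmetric with probability $1-o(1)$, uniformly in $k$.*

*Proof of Theorem 4.5.* Take $C$ large. By the Chernoff bound, $P(|T_j|<t/2)\le e^{-t/8}\le n^{-2}$, so these events contribute at most $2/n$ to $D$. Otherwise $K_1,K_2\ge t/2\ge C_0f$, and Propositions 4.4 and 5.5 give (a).

For (b), with probability $1-o(1)$ both $|T_j|$ lie in $[t/2,2t]\subseteq[5r,2n^{1/3}]$. Apply Proposition 5.6. □

### 5.2 A Network That Attains the Lower Bound

To approach Proposition 4.1, even the first loss must be costly to the attacker. We build gadgets that each store one coordinate of every user's identity as a determinant. A single lost edge nearly erases that coordinate.

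**The network.** Let $q$ be a large prime, and set
$$\ell=\frac{q-1}2,\quad r=\lceil\ell\ln^2\ell\rceil,\quad a=\lceil r^2\ln\ell\rceil,\quad N=\ell^a,\quad w=\lceil\sqrt N\rceil.$$
Then $\ell=(\ln N)^{1/2-o(1)}$, and both $q^{r^2}$ and $3^a$ are $N^{o(1)}$. Let $Q$ be the cyclic group of nonzero squares in $\mathbb F_q$, with generator $g$. It has order $\ell$.

The host has $a$ gadgets. Each consists of six classes of nodes:

- a *vector node* for every nonzero $x\in\mathbb F_q^r$;
- a *clique* of $w$ nodes for every such $x$, all joined to the vector node $x$;
- a *phase node* for every $y\in Q$;
- a *basis node* for every unordered basis $B$ of $\mathbb F_q^r$, joined to its $r$ vectors and to the phase $\det(B)^2$;
- two classes $\{y'\}$ and $\{y''\}$, indexed by $Q$, forming paths $y,y',y'',gy$.

Number all $6a$ classes. For class number $h$, add a *hub* joined to all its members and to $h$ new leaves. Finally, add a *user node* for each $z\in Q^a$, joined to phase $z_i$ of gadget $i$ for every $i$.

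In gadget $i$, the mark set $F_i$ contains one edge from the clique of each standard basis vector $b_1,\dots,b_r$. Put $G=H-\bigcup_iF_i$. This graph is connected, with $n=N+N^{1/2+o(1)}$ and $m=N^{1+o(1)}$.

Each gadget of $G$ has $m_0=(q^r-1)\binom w2-r$ edges inside its cliques. There are $O(aN)$ other edges in $G$, so
$$am_0=(1-\eta)m,\qquad \eta=O(q^{-r}). \tag{5}$$

**Proposition 5.7.** *Every automorphism of $G$ fixes every user node. The other nodes form $N^{o(1)}$ orbits.*

*Proof.* The hubs are identified by their numbers of degree-one neighbors, so every class is preserved. In each gadget, $b_1,\dots,b_r$ are exactly the vector nodes whose cliques lack an edge. Their basis node is therefore fixed, and so is phase 1. Following the paths $y,y',y'',gy$ fixes every phase. A user node is determined by its neighboring phases.

Each clique meets at most two orbits. Apart from cliques and users, there are $N^{o(1)}$ nodes. □

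**The group.** Let $\Gamma_0$ be generated by all permutations inside each clique of a gadget, together with $GL_r(q)$. A matrix acts on vectors, cliques and bases in the natural way. It multiplies the indices of phase and path nodes by its squared determinant. Write $\chi:\Gamma_0\to Q$ for the homomorphism giving this multiplier.

The group $\Gamma=\Gamma_0^a$ acts on $H$, with factor $i$ also multiplying the $i$th coordinate of each user by $\chi$. In the setting of Proposition 4.3, the true mapping on users is multiplication by $\Delta\in Q^a$, where
$$\Delta_i=\chi(\gamma_2^{(i)})\big/\chi(\gamma_1^{(i)}).$$

**Proposition 5.8.** *Condition on the numbers of clique edges of gadget $i$ lost by the two samples, and suppose they are not both zero. For large $q$, no rule that sees the clique edges of this gadget in $Y_1,Y_2$ guesses $\Delta_i$ with probability above $2/\ell$.*

*Proof.* Suppose the first sample lost an edge, and drop the superscript $(i)$. Choose $e$ uniformly among its lost clique edges in this gadget. Reveal $\gamma_2$ and the $\gamma_1$-images of the other such edges. What remains is the set $Y'=\gamma_1(F_i\cup\{e\})$.

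The likelihood of these data is the same for all $\gamma_1$ with $\gamma_1F_i\subseteq Y'$, and zero for all others. So the posterior is uniform over the $\Gamma_0$-images of $F_i$ inside $Y'$. An element stabilizing $F_i$ has a permutation matrix as its linear part, and hence has $\chi=1$. Each image of $F_i$ thus has a well-defined value of $\chi$.

Let $e$ lie in the clique of $x=(x_1,\dots,x_r)$. One image inside $F_i\cup\{e\}$ is $F_i$ itself. Exchanging the mark at $b_k$ for $e$ gives another exactly when $x_k\ne0$, and its value of $\chi$ is $x_k^2$. Hence, up to a bijection of $Q$, the posterior of $\Delta_i$ is the empirical distribution of the list
$$1,\quad x_k^2\ \ (x_k\ne0). \tag{6}$$

For uniform $x\in\mathbb F_q^r$, each element of $Q$ occurs among the $x_k^2$ a binomial number of times, with mean $2r/q\sim\ln^2\ell$. By the Chernoff bound, all these counts are within 10% of their mean, except with probability $\ell e^{-\Omega(\ln^2\ell)}=o(1/\ell)$. When they are, every mass in (6) is at most $1.5/\ell$.

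The edge $e$ is uniform among the $m_0$ clique edges. So each value of $x$ has probability at most $\binom w2/m_0\le2q^{-r}$, and the exceptional probability remains $o(1/\ell)$. □

*Proof of Theorem 4.6.* By Propositions 4.2 and 5.7, the nodes other than users contribute at most $N^{o(1)}$ correct matches in expectation.

For users, apply Proposition 4.3. The edges of $Y_1,Y_2$ outside the cliques are independent random subsets of a $\Gamma$-invariant set, so they carry no information. The data inside the cliques are independent across gadgets. The best probability of guessing $\Delta$ is therefore the product of the best probabilities for its coordinates.

Matching any specified observed user correctly amounts to guessing $\Delta$. With $u=(s_1s_2)^{m_0}$, Proposition 5.8 gives
$$D\le N^{o(1)}+N\left(u+(1-u)\frac2\ell\right)^a,\qquad u^a=p_0^{1-\eta}. \tag{7}$$

For (a), the last term of (7) is at most
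$$3^a\max\{1,Np_0^{1-\eta}\}\le3^aN^\eta\max\{1,Np_0\}.$$

For (b), the power in (7) is at most $u^a+2/\ell$, and $p_0^{1-\eta}\le p_0+\eta$ by the weighted AM–GM inequality.

For (c), the proofs of Propositions 4.2 and 4.3 apply unchanged. By (5), the lost edge lies in a clique with probability $1-\eta$. In that case Proposition 5.8 applies to its gadget. The expected score is thus at most $N^{o(1)}+N(\eta+2/\ell)$. □

## 6 CONCLUSIONS

Symmetry determines de-anonymizability under full sampling, but logarithmically many random losses can end this relation. The underlying network and both samples may be asymmetric while every attack performs essentially like random guessing. For networks with almost $n$ orbits, the guarantee obtained by waiting for two intact samples is optimal in the worst case, up to a factor $n^{o(1)}$.

Two questions remain open. Our sharp constant uses a network with a vanishing fraction of symmetric nodes, and for exactly asymmetric networks we determine the threshold only up to a constant factor. We also do not know whether one lost edge can reduce de-anonymizability by more than a polylogarithmic factor.

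---

# Technical Report

The notation is that of Section 5.1. All implied constants are absolute.

## 1 PROOF OF PROPOSITION 5.5

### 1.1 Reduction to a Random Pattern

Generate a random pattern $\omega$ as follows. Choose a uniform injection $[f]\to[K]$. Let $S$ be the preimage of $[f]$, and let $\varphi$ be the restriction to $S$. Choose the $\lambda_i$ independently and uniformly from $\Lambda$. A given pattern with $|S|=j$ has probability
$$72^{-j}\frac{(K-f)_{f-j}}{(K)_f}=72^{-j}\frac{(K)_{2f-j}}{(K)_f^2}.$$

Every $\gamma$ with $|F\cap\gamma F|=j$ realizes a pattern of size $j$. Also, since $m_H\le2^{4r}/72$,
$$R_j\le\big(1+O(f^2/m_H)\big)\,2^{4rj}\,72^{-j}\frac{(K)_{2f-j}}{(K)_f^2}.$$
Substituting into (1) gives
$$\Phi(K)\le\big(1+O(f^2/m_H)\big)\,\mathbb E_\omega X(\omega),\qquad X(\omega)=2^{4r|S|}\,\mathbb E_\gamma\big[\mathrm{fix}(\gamma)\mathbb 1\{\gamma\text{ realizes }\omega\}\big]. \tag{8}$$

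We will use the following fact. A uniform $\gamma\in GL(W)$ extends a given injective linear map on a $b$-dimensional subspace with probability
$$\prod_{i=0}^{b-1}(2^r-2^i)^{-1}. \tag{9}$$
This equals $2^{-rb}(1+O(2^{b-r}))$, and it is always at most $4\cdot2^{-rb}$.

### 1.2 Small Patterns

Suppose $j=|S|\le f/4$. By (3), the pattern defines a linear isomorphism $\psi:W_S\to W_{\varphi(S)}$, and $\gamma$ realizes the pattern exactly when it extends $\psi$. Since $2^{4j-r}\le2^{-2r/3}=O(n^{-1/3})$, equation (9) gives
$$X(\omega)=\big(1+O(n^{-1/3})\big)\,\mathbb E[\mathrm{fix}(\gamma)\mid\gamma\text{ extends }\psi].$$

Let $O$ be an orbit of lines under the pointwise stabilizer of $W_S$. Under this conditioning, the image of each $v\in O$ is uniform on $|O|$ lines. So each line of $O$ is fixed with probability at most $1/|O|$, and the whole orbit contributes at most 1. There are three kinds of orbits.

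- The lines meeting $W_S$ in zero form one orbit, which contributes at most 1.
- For each nonzero $x\in W_S$, the lines meeting $W_S$ exactly in $\langle x\rangle$ form an orbit of size $(2^r-2^{4j})/2$. If $\psi x=x$, it contributes at most 1. Otherwise only the line $\langle x,\psi x\rangle$ can be fixed. All $x$ with $\psi x\ne x$ together contribute $O(2^{4j-r})$.
- A line $v\subseteq W_S$ is an orbit by itself. It is fixed exactly when $\psi v=v$.

The conditional mean is therefore at most $I+O(n^{-1/3})$, where $I$ counts the $\psi$-invariant subspaces of $W_S$ of dimension 0, 1 or 2.

Let $\kappa$ be the number of cycles of the partial map $\varphi$. Since $|S\cup\varphi(S)|\le f/2$, every vector of $W_{S\cup\varphi(S)}$ has unique block coordinates in $\mathbb F_2^4$. The map $\psi$ sends block $i$ to block $\varphi(i)$. An invariant subspace is therefore supported on the cycles of $\varphi$.

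Because $|GL_2(2)|=6$, every vector in an invariant subspace of dimension at most 2 satisfies $\psi^6x=x$. Such a vector is determined by at most six consecutive blocks on each cycle. There are thus at most $2^{24\kappa}$ such vectors, and so $I\le B^\kappa$ with $B=2^{48}$.

Expand $B^\kappa=(1+(B-1))^\kappa$ over sets of cycles. A specified permutation of a specified $b$-subset of $[f]$ is part of the random injection with probability $1/(K)_b$. Summing $(B-1)^{\#\text{cycles}}$ over the permutations of $b$ points gives $b!\binom{b+B-2}{b}$. Hence
$$\mathbb E B^\kappa=\sum_{b=0}^f\binom{b+B-2}{b}\frac{(f)_b}{(K)_b}\le\left(1-\frac fK\right)^{-(B-1)}.$$
For $K\ge C_0f$ with $C_0$ large, it follows that
$$\mathbb E_\omega\big[X(\omega)\mathbb 1\{|S|\le f/4\}\big]\le1+O(f/K)+O(n^{-1/3}). \tag{10}$$

### 1.3 Large Patterns

Fix $S$ with $j=|S|>f/4$, and write $d=d_S$. Given $S$, the pair $(\varphi,\lambda)$ is uniform among
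$$(f)_j\,72^j\ge(72f/e)^j\ge(16^\nu/9)^j$$
possibilities.

We count those that can be realized. In Proposition 5.4 there are at most $2^{\nu^2}\le2^f$ choices of $\theta$. Given $\theta$, equation (4) prescribes the map $\lambda_i^{-1}A_{\varphi(i)}$ on a $d$-dimensional subspace. This map determines the pair $(\varphi(i),\lambda_i)$, so there are at most $16^{\nu-d}$ choices for each $i$. The pattern is therefore realizable with probability at most $18^f\,16^{-dj}$.

For a realizable pattern, (3) and (9) give
$$X(\omega)\le4n\,2^{rd}\le4n\,16^{fd}.$$
For any other pattern, $X(\omega)=0$.

By (2), $d(f-j)\le3f\,d\,16^{-d}\le3f/16$, so $16^{d(f-j)}\le2^f$. Since $n\le4^r\le256^f$, we obtain
$$\mathbb E[X(\omega)\mid S]\le4\cdot(256\cdot36)^f.$$

A union bound over subsets of size $\lceil f/4\rceil$ gives $P(|S|>f/4)\le2^f(f/K)^{f/4}$. With $c=(512\cdot36)^4$ and $K\ge cf$, we conclude that
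$$\mathbb E_\omega\big[X(\omega)\mathbb 1\{|S|>f/4\}\big]\le4\,(cf/K)^{f/4}=O(f/K). \tag{11}$$

Equations (8), (10) and (11) prove the proposition. □

## 2 PROOF OF PROPOSITION 5.6

Draw $k$ independent uniform edges $\epsilon_1,\dots,\epsilon_k$ of $H$, and put $Y=F\cup\{\epsilon_1,\dots,\epsilon_k\}$. Since $H$ is regular, $Y$ is a matching of $f+k$ edges with probability $1-O((f+k)^2/n)=1-o(1)$.

Conditioned on being distinct and outside $F$, the drawn edges form a uniform $k$-subset of $E(G)$. By Proposition 5.2, it suffices to show that, with probability $o(1)$, the drawn edges are distinct and some $\gamma\ne1$ preserves $Y$.

Fix $\gamma$ with $\operatorname{rank}(\gamma-1)=\rho\ge1$. Generate a uniform line by choosing a nonzero vector $x$ and then a line through it. We have $\gamma x=x$ with probability at most $2^{-\rho}$. Otherwise the line can be fixed only if it equals $\langle x,\gamma x\rangle$. An edge fixed by $\gamma$ has its endpoints either fixed or exchanged, and at most $n/2$ edges have their endpoints exchanged. A uniform edge is therefore fixed with probability
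$$\alpha\le2^{-\rho}+O(2^{-r}).$$

Classify each drawn edge $\epsilon_i$ as follows:

- it is *fixed* if $\gamma\epsilon_i=\epsilon_i$;
- it is *tied* if it is not fixed, and $\gamma\epsilon_i$ or $\gamma^{-1}\epsilon_i$ lies in $F\cup\{\epsilon_1,\dots,\epsilon_{i-1}\}$;
- it is *free* otherwise.

Given the earlier draws, an edge is tied with probability at most $\delta=2(f+k)/m_H$. Here $\sqrt\delta=O(n^{-5/6})=O(2^{-r})$.

Suppose the drawn edges are distinct and $\gamma Y=Y$. Then the image of a free edge is a later drawn edge, and that edge is tied. So there are at least as many tied edges as free ones. Any such assignment of the three labels has probability at most
$$\alpha^{\#\text{fixed}}\,\delta^{\#\text{tied}}\le\alpha^{\#\text{fixed}}\,(\sqrt\delta)^{\#\text{tied}+\#\text{free}}.$$
Summing over assignments bounds the probability for this $\gamma$ by
$$(\alpha+2\sqrt\delta)^k\le\big(2^{-\rho}+O(2^{-r})\big)^k\le2^{-\rho k/2}$$
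for large $r$, uniformly in $1\le\rho\le r$.

At most $2^{2\rho r}$ matrices have rank $\rho$. Since $k\ge5r$, the union bound over all $\gamma\ne1$ is at most $\sum_{\rho\ge1}2^{-\rho r/2}=o(1)$. □
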